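# A Sharp Factor of Four between Static and Dynamical Schrödinger Problems in Inner-Product Gromov–Wasserstein Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava, Dawani, Deb, Banerjee and Raj introduced a dynamical Schrödinger bridge in inner-product Gromov–Wasserstein (IGW) geometry. Between centered Gaussians, they showed that its cost $\mathrm{SB}_\varepsilon$ equals the value of a static entropic problem with a log-determinant term. We determine how much of this identity survives for other endpoints. Let $L_\varepsilon$ be their static value plus $\varepsilon$ times the relative entropy of each endpoint with respect to the centered Gaussian with the same second moments. For every dimension, every $\varepsilon>0$, and all endpoints with finite second moment and finite entropy, we prove
$$L_\varepsilon\le \mathrm{SB}_\varepsilon\le 4L_\varepsilon .$$
The first inequality is an equality exactly when both endpoints are centered Gaussians. The constant 4 cannot be lowered in any dimension, even for Gaussian endpoints with nonzero mean.

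**Keywords:** Gromov–Wasserstein, Schrödinger bridges, entropic optimal transport, sharp inequalities

## 1. Introduction

The classical Schrödinger bridge has two equivalent descriptions. One minimizes kinetic energy plus Fisher information over curves of measures. The other minimizes transport cost plus relative entropy over couplings (Léonard, 2014; Chen et al., 2016). Much of the theory, and most algorithms, pass through the second description.

Shrivastava et al. carry the first description to the IGW geometry of Zhang et al. (2025), and solve the resulting problem, IGW-SB, between centered Gaussians. Its value differs from the static entropic IGW cost of Le et al. (2022). For those endpoints, their Proposition 13 restores a static description by subtracting a log-determinant from the entropy penalty. That identity is verified by evaluating both sides in closed form, so its proof gives no information about other endpoints.

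We show that the identity is the equality case of a general inequality, and we find the largest possible ratio between the two sides. Throughout, endpoints have finite second moment and finite entropy. Our contributions are as follows.

1. The static formula, with an explicit endpoint correction, is a lower bound for IGW-SB. Equality holds only for pairs of centered Gaussians.
2. IGW-SB is at most four times this bound, uniformly in the dimension, the noise level and the conditioning of the endpoints.
3. Uncentered Gaussians show that four is optimal in every dimension.
4. The weight of the endpoint correction is forced. A larger weight destroys the lower bound, and a smaller weight destroys the upper bound for every constant.

**Organization.** Section 2 discusses earlier work and Section 3 defines the two problems. Section 4 states the results and outlines the argument, and Section 5 concludes. Appendix A lists the standard facts we use, and Appendices B and C contain the proofs. Appendix D compares our bound with earlier static quantities.

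## 2. Related Work

**IGW geometry.** Zhang et al. (2025) introduced the metric tensor and a Benamou–Brenier formula for the intrinsic IGW distance. Karumanchi et al. (2026) represent the IGW gradient flow of relative entropy by a linear diffusion. Ying et al. (2026) prove a static–dynamic equivalence for actions on pairs of paths. Their action has no Fisher term, and its flows need not be intrinsic IGW flows.

**Gaussian formulas and bounds.** Le et al. (2022) solve static entropic IGW between centered Gaussians. Dandapanthula et al. (2025) bound unregularized IGW below by its value at moment-matched Gaussians. For IGW-SB, Theorems 7 and 9 of Shrivastava et al. give a lower bound in terms of the two second-moment spectra. This is the only earlier bound for general endpoints that we know of. Ours dominates it, and the spectral bound can be too small by an arbitrarily large factor (Appendix D).

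**Techniques.** Our splitting of a curve into moments, shape and rotation follows Burger et al. (2023), who use it for covariance-modulated transport. The short-time estimate adapts an argument of Donsker and Varadhan (1975, 1976). The upper bound uses the entropy formula of Föllmer (1985), and its matrix estimates are relatives of the inequality of Araki and Yamagami (1981).

## 3. Setup and Preliminaries

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\mathrm{MI}$ for mutual information. For $\rho\in\mathcal P_2(\mathbb R^d)$, let $\Sigma_\rho=\int xx^\top d\rho$ and $\mathcal H(\rho)=\int\log\rho\,d\rho$. Let $\mathcal P$ be the set of such $\rho$ with a density and $\mathcal H(\rho)<\infty$. For $\rho\in\mathcal P$ we have $\Sigma_\rho\succ0$, and we set
$$\mathsf N(\rho)=\mathrm{KL}\big(\rho\,\|\,\mathcal N(0,\Sigma_\rho)\big)=\mathcal H(\rho)+\tfrac12\log\det(2\pi e\Sigma_\rho).$$
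This vanishes exactly when $\rho$ is a centered Gaussian.

### 3.1. The dynamical problem

The IGW kinetic energy and Fisher information are
$$g_\rho(v,v)=\iint\big(\langle v(x),x'\rangle+\langle x,v(x')\rangle\big)^2d\rho(x)\,d\rho(x'),$$
$$\mathcal I_{\rm IGW}(\rho)=\tfrac12\int|\Sigma_\rho^{-1/2}\nabla\log\rho|^2d\rho-\tfrac14\operatorname{tr}\Sigma_\rho^{-2}.$$
The second formula follows from Lemma 10 of Shrivastava et al., and is read as $+\infty$ unless $\sqrt\rho\in H^1$.

A pair $(\rho_t,v_t)_{t\in[0,1]}$ is *admissible* if $\rho_t$ is a weakly continuous curve in $\mathcal P_2(\mathbb R^d)$, the equation $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ holds in distributions, $\int_0^1\!\int|v_t|^2d\rho_t\,dt<\infty$, and $\Sigma_t:=\Sigma_{\rho_t}\succ0$ for all $t$. Its action is
$$\mathcal A(\rho,v)=\int_0^1\big[g_{\rho_t}(v_t,v_t)+\varepsilon^2\mathcal I_{\rm IGW}(\rho_t)\big]dt .$$
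The cost $\mathrm{SB}_\varepsilon(\mu,\nu)$ is the infimum of $\mathcal A$ over admissible pairs from $\mu$ to $\nu$ or to a fixed reflection of $\nu$. Applying a smooth path of orthogonal maps to a curve preserves its action. Hence $\mathrm{SB}_\varepsilon$ is invariant under orthogonal maps of either endpoint.

### 3.2. The static problem

Let $\mu,\nu\in\mathcal P$ and $(X,X')\sim\gamma\in\Pi(\mu,\nu)$. Put $Y=\Sigma_\mu^{-1/2}X$, $Z=\Sigma_\nu^{-1/2}X'$ and $C=\mathbb E[ZY^\top]$, so that $C^\top C\preceq I$. The IGW distortion of $\gamma$ is the mean square of $\langle X_1,X_2\rangle-\langle X_1',X_2'\rangle$ over two independent samples. It equals
$$\mathcal D(\gamma)=|\Sigma_\mu|^2+|\Sigma_\nu|^2-2\operatorname{tr}(\Sigma_\nu C\Sigma_\mu C^\top).$$

**Definition 1 (Static cost).** Set $L_\varepsilon(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\ell_\varepsilon(\gamma)$, where
$$\begin{aligned}\ell_\varepsilon(\gamma)={}&\mathcal D(\gamma)+2\varepsilon\,\mathrm{KL}(\gamma\|\mu\otimes\nu)-\varepsilon\log\det(I+C^\top C)\\&+\varepsilon\log\frac{\varepsilon^d}{\det\Sigma_\mu\det\Sigma_\nu}-d\varepsilon+\varepsilon\big(\mathsf N(\mu)+\mathsf N(\nu)\big).\end{aligned}\tag{1}$$

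The minimum is attained because $\Pi(\mu,\nu)$ is weakly compact, $C$ is continuous on it, and KL is lower semicontinuous. The value is finite and orthogonally invariant in each endpoint. Deleting the last term of (1) gives
$$S_\varepsilon=L_\varepsilon-\varepsilon\big(\mathsf N(\mu)+\mathsf N(\nu)\big).$$
Proposition 13 of Shrivastava et al. states that $\mathrm{SB}_\varepsilon=S_\varepsilon$ for centered Gaussians.

## 4. Sharp Static Bounds for the IGW Schrödinger Bridge

**Theorem 2 (Static bounds).** *For all $d\ge1$, $\varepsilon>0$ and $\mu,\nu\in\mathcal P$,*
$$L_\varepsilon(\mu,\nu)\le\mathrm{SB}_\varepsilon(\mu,\nu)\le4L_\varepsilon(\mu,\nu).$$
*Equality holds on the left if and only if $\mu$ and $\nu$ are both centered Gaussians.*

**Theorem 3 (Optimality).** *Fix $d\ge1$ and $\varepsilon>0$.*

*(a) The supremum of $\mathrm{SB}_\varepsilon(\mu,\mu)/L_\varepsilon(\mu,\mu)$ over nondegenerate Gaussians $\mu$ with arbitrary mean is 4.*

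*(b) Let $S^\theta_\varepsilon=S_\varepsilon+\theta\varepsilon(\mathsf N(\mu)+\mathsf N(\nu))$. If $\theta>1$, then $S^\theta_\varepsilon>\mathrm{SB}_\varepsilon$ for some Gaussian $\mu=\nu$. If $\theta<1$, then $S^\theta_\varepsilon<0$ for some Gaussian $\mu=\nu$.*

**Proof Outline.** There are three steps. Lemma 4 separates the motion of the second moments from the motion of the shape. Theorem 5 shows that the static cost, with time rescaled, grows no faster along a curve than the action does. Theorem 6 turns any coupling into a curve, using a Brownian bridge whose diffusivity depends on the correlations of that coupling.

For an admissible pair, let $X_t\sim\rho_t$ solve $\dot X_t=v_t(X_t)$ (Appendix A), and put $Z_t=\Sigma_t^{-1/2}X_t$. Suppressing $t$, define
$$\Omega=\mathbb E[\dot ZZ^\top],\qquad w=\dot Z-\Omega Z,\qquad \Sigma'=\dot\Sigma+\Sigma\Omega-\Omega\Sigma,\qquad \sigma=\nabla\log p(Z)+Z,$$
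where $p$ is the density of $Z$. Both $w$ and $\sigma$ are functions of $Z$. Let $O_t$ solve $\dot O=\Omega O$ with $O_0=I$.

**Lemma 4 (Splitting).** *For an admissible pair of finite action, $O_t$ is orthogonal and $\mathsf N(\rho_t)$ is absolutely continuous. For almost every $t$, we have $\mathbb E[wZ^\top]=\mathbb E[\sigma Z^\top]=0$ and*
$$g_\rho(v,v)=|\Sigma'|^2+2\mathbb E|\Sigma w|^2,\qquad \mathcal I_{\rm IGW}(\rho)=\tfrac14\operatorname{tr}\Sigma^{-2}+\tfrac12\mathbb E|\Sigma^{-1}\sigma|^2,\tag{2}$$
$$\tfrac{d}{dt}\mathsf N(\rho)=\mathbb E\langle\sigma,w\rangle,\qquad \tfrac d{dt}(O^\top\Sigma O)=O^\top\Sigma'O,\qquad \tfrac d{dt}(O^\top Z)=O^\top w.\tag{3}$$

**Proof.** See Appendix B.1. ∎

**Theorem 5 (Action lower bound).** *Every admissible pair of finite action from $\mu\in\mathcal P$ to $\nu\in\mathcal P$ satisfies*
$$\mathcal A(\rho,v)\ge L_\varepsilon(\mu,\nu)+\frac{5\varepsilon^2}{24}\int_0^1\mathbb E|\Sigma_t^{-1}\sigma_t|^2dt .$$

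**Proof.** See Appendix B.2. ∎

**Theorem 6 (Realization of a coupling).** *For $\mu,\nu\in\mathcal P$ and every $\gamma\in\Pi(\mu,\nu)$, we have $\mathrm{SB}_\varepsilon(\mu,\nu)\le4\ell_\varepsilon(\gamma)$.*

**Proof.** See Appendix B.3. ∎

Theorems 5 and 6 give the inequalities of Theorem 2. Appendix B.4 treats the equality case and Theorem 3.

## 5. Conclusion and Discussion

The Gaussian static formula for IGW-SB extends to all endpoints with finite entropy and second moment, as a lower bound whose worst-case ratio is exactly four. That ratio is approached by equal endpoints at small noise, where the static problem detects only a quarter of the non-Gaussian Fisher information. The results compare optimal values. They do not assert that the curve built from an optimal coupling is close to an optimal bridge.

## Appendix A. Preliminaries

**(F1) Superposition.** A solution of the continuity equation in $\mathcal P_2$ with finite kinetic energy is the marginal flow of a process with $\dot X_t=v_t(X_t)$ (Ambrosio et al., 2008, Theorem 8.2.1). As an $L^2$-valued curve, $X$ lies in $H^1$. In particular, it is differentiable almost everywhere and $\mathbb E|X_t-X_0|^2=o(t)$.

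**(F2) Chain rule.** If the classical Fisher information is also integrable in time, then $\mathcal H(\rho_t)$ is absolutely continuous with derivative $\int\langle\nabla\log\rho_t,v_t\rangle d\rho_t$ (Ambrosio et al., 2008, Corollary 2.4.10 and Sections 10.1 and 10.4).

**(F3) Entropic plans.** For fixed marginals in $\mathcal P_2$, the minimizer of $\mathrm{MI}(Y;Z)-\mathbb E[Z^\top AY]$ has density $e^{\varphi(y)+\psi(z)+z^\top Ay}$ with respect to the product of the marginals (Nutz, 2021, Theorem 4.2).

**(F4) Entropy and drift.** Suppose a path law has finite relative entropy with respect to Brownian motion with covariance $\Gamma$ and the same initial law. Then this entropy equals $\frac12\mathbb E\int_0^1b_t^\top\Gamma^{-1}b_t\,dt$, where $b$ is the drift in the natural filtration (Föllmer, 1985).

**(F5) The scalar problem.** For $a,b,\eta>0$, the minimum of $\int_0^1(\dot r^2+\eta^2/(4r^2))\,dt$ over positive paths from $a$ to $b$ is
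$$c_\eta(a,b)=a^2+b^2-\sqrt{4a^2b^2+\eta^2}+\eta\operatorname{arsinh}\frac{\eta}{2ab}$$
(Shrivastava et al., Theorem 9 and Eq. (116)).

## Appendix B. Proofs

### B.1. Proof of Lemma 4

The matrix $\Sigma_t$ is continuous, hence uniformly bounded and uniformly positive. So $Z$ is an $H^1$ curve in $L^2$. Differentiating $\mathbb E[ZZ^\top]=I$ shows that $\Omega$ is skew, and therefore $O_t$ is orthogonal. The definition of $\Omega$ gives $\mathbb E[wZ^\top]=0$, and integration by parts gives $\mathbb E[\sigma Z^\top]=0$.

Let bars denote an independent copy. Then $g_\rho(v,v)$ is the mean square of
$$\tfrac d{dt}(Z^\top\Sigma\bar Z)=Z^\top\Sigma'\bar Z+w^\top\Sigma\bar Z+Z^\top\Sigma\bar w .$$
The three terms are orthogonal in $L^2$, which gives the first formula in (2). The second follows from $\nabla\log\rho(X)=\Sigma^{-1/2}(\sigma-Z)$.

Up to a constant, $\mathsf N(\rho)$ is the entropy $\mathcal H$ of the law of $Z$. By (F2), its derivative is $\mathbb E\langle\sigma-Z,\Omega Z+w\rangle=\mathbb E\langle\sigma,w\rangle$. The remaining identities in (3) follow from the product rule. ∎

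### B.2. Proof of Theorem 5

Define $\Phi(t)=t^{-1}L_{\varepsilon t}(\mu,\rho_t)$ for $0<t\le1$. Explicitly,
$$\Phi(t)=\min\big\{f(t,\Sigma_t,C)+2\varepsilon\,\mathrm{MI}(Y;Z_t)\big\}+\varepsilon\mathsf N(\mu)+\varepsilon\mathsf N(\rho_t),$$
where the minimum is over couplings in which $Y$ has the law of $Z_0$, and
$$f(t,\Sigma,C)=\frac{|\Sigma_0|^2+|\Sigma|^2-2\operatorname{tr}(\Sigma C\Sigma_0C^\top)}t-\varepsilon\log\det(I+C^\top C)+\varepsilon\log\frac{(\varepsilon t)^d}{\det\Sigma_0\det\Sigma}-d\varepsilon .$$

**Moving a minimizer.** Take an optimal $(Y,Z_s)$ at time $s$, with $Y$ conditionally independent of the path given $Z_s$. Data processing gives $\mathrm{MI}(Y;Z_t)\le\mathrm{MI}(Y;Z_s)$ for all $t$. With $C_t=\mathbb E[Z_tY^\top]$, it follows that
$$\Phi(t)-\Phi(s)\le f(t,\Sigma_t,C_t)-f(s,\Sigma_s,C_s)+\varepsilon\mathsf N(\rho_t)-\varepsilon\mathsf N(\rho_s).\tag{4}$$
Here $|C_t-C_s|\le\|Z_t-Z_s\|_{L^2}$, the function $f$ is smooth, and $s,t$ can be exchanged. Hence $\Phi$ is locally absolutely continuous on $(0,1]$.

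Fix a time $t$ at which $\Phi$ and $Z$ are differentiable and (2)–(3) hold with finite terms. Take a minimizer $(Y,Z)$ at that time, and set
$$P=\Sigma_0/t,\qquad T=\varepsilon\Sigma^{-1},\qquad M=CPC^\top,\qquad W=I-C^\top C,$$
$$F=CP+\tfrac12TC(I+C^\top C)^{-1},\qquad U=FW-\tfrac12TC .\tag{5}$$
Differentiation gives $\partial_Cf=-4\Sigma F$ and $\partial_\Sigma f=2\Sigma/t-2M-T$, and then
$$\partial_tf+\tfrac14|\partial_\Sigma f|^2-\tfrac14|T|^2=|M|^2-|P|^2+\operatorname{tr}(TM).\tag{6}$$
Let $m(Z)=\mathbb E[Y\mid Z]$, $n=m(Z)-C^\top Z$ and $N=\mathbb E[nn^\top]$. Then $\mathbb E\operatorname{Cov}(Y\mid Z)=W-N$, so $0\preceq N\preceq W$.

**The optimality condition.** Mutual information is convex on couplings with fixed marginals. So the minimizer also minimizes the objective in which $f$ is linearized in $C$, and (F3) applies with $A=2T^{-1}F$.

The set of $z$ with $\mathbb E[(1+|Y|)e^{\varphi(Y)+z^\top AY}]<\infty$ is convex and carries the law of $Z$. So does its interior $\mathcal O$, because $Z$ has a density $p$. On $\mathcal O$ the function $m$ is smooth, with integrable derivatives
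$$\partial_im_j(z)=\operatorname{Cov}\big((AY)_i,Y_j\mid Z=z\big).$$
Since $p\in W^{1,1}(\mathbb R^d)$, on almost every line parallel to a coordinate axis it vanishes at both ends of the intersection with $\mathcal O$. Integrating by parts against bounded truncations of $m_j$ therefore produces no boundary term. Removing the truncation by dominated convergence gives
$$\mathbb E[(\sigma-Z)m^\top]=-A(W-N),\qquad\text{that is,}\qquad \tfrac12T\,\mathbb E[\sigma n^\top]=FN-U .\tag{7}$$
Put $q=\frac14\mathbb E|T\sigma|^2$, and write $n=N^{1/2}\hat n$ with $\mathbb E[\hat n\hat n^\top]\preceq I$. By (7) and Bessel's inequality, $B=\frac12T\,\mathbb E[\sigma\hat n^\top]$ satisfies
$$FN-U=BN^{1/2},\qquad |B|^2\le q.\tag{8}$$

**The differential inequality.** In (4) we have $\dot C=\Omega C+\mathbb E[wn^\top]$ and $\dot\Sigma=\Sigma'+\Omega\Sigma-\Sigma\Omega$. The terms in $\Omega$ cancel, because $f(t,O\Sigma O^\top,OC)=f(t,\Sigma,C)$ for orthogonal $O$. Hence
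$$\dot\Phi\le\partial_tf+\langle\partial_\Sigma f,\Sigma'\rangle+\mathbb E\langle\Sigma w,T\sigma-4Fn\rangle .$$
By (2), the integrand of the action is $\mathfrak a=|\Sigma'|^2+2\mathbb E|\Sigma w|^2+\frac14|T|^2+2q$. Complete the squares in $\Sigma'$ and $\Sigma w$, and use (6) and (7):
$$\begin{aligned}\dot\Phi-\mathfrak a&\le|M|^2-|P|^2+\operatorname{tr}(TM)+\tfrac18\mathbb E|T\sigma-4Fn|^2-2q\\&=|M|^2-|P|^2+\operatorname{tr}(TM)+2\langle F,U\rangle-\tfrac32q .\end{aligned}$$
Lemma 7 and (8) now give
$$\dot\Phi\le\mathfrak a+\tfrac23q-\tfrac32q=\mathfrak a-\tfrac56q .\tag{9}$$

**The initial value.** Suppose first that $\mu$ has finite Fisher information. Lemma 8, with $\varepsilon t$ in place of $\varepsilon$, gives a self-coupling with $\ell_{\varepsilon t}\le O(t^2)$ and $\mathcal D=O(t)$. Move its second coordinate from $X_0$ to $X_t$ as in (4).

The mutual information does not increase. By the triangle inequality in $L^2$, $\mathcal D^{1/2}$ changes by $O(\|X_t-X_0\|_{L^2})=o(\sqrt t)$, so $\mathcal D$ changes by $o(t)$. The other terms carry a factor $\varepsilon t$, and by continuity they also change by $o(t)$. Thus $\limsup_{t\downarrow0}\Phi(t)\le0$, and integrating (9) proves the theorem.

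For general $\mu$, apply this argument on $[s,1]$, where $s>0$ is a time of finite Fisher information. This bounds $(1-s)^{-1}L_{\varepsilon(1-s)}(\rho_s,\nu)$ by $\int_s^1(\mathfrak a-\frac56q)\,dt$. By the argument for (4), applied to the first marginal, the former quantity is continuous on $[0,1)$. Letting $s\downarrow0$ along such times completes the proof. ∎

### B.3. Proof of Theorem 6

Assume $\ell_\varepsilon(\gamma)<\infty$, and write $\Sigma_0=\Sigma_\mu$ and $\Sigma_1=\Sigma_\nu$. By orthogonal invariance and the singular value decomposition, we may take $C=\operatorname{diag}(c_i)$ with $0\le c_i\le1$. Define diagonal matrices by
$$G=I-C,\qquad \Theta^{-1}=I-\tfrac35G,\qquad \hat C=I-\tfrac45G,\qquad\Gamma=\tfrac\varepsilon2\Theta .$$
Then $\Theta\succeq I$, $\hat C\succeq0$ and $8\Theta^{-1}=2I+6\hat C$.

**The curve.** Take $(Y,Z)$ as in Section 3.2. Let $\tilde X_t$ be the Brownian bridge with covariance $\Gamma$ from $\tilde X_0=\Sigma_0Y$ to $\tilde X_1=\Sigma_1Z$. Set
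$$b^+=\mathbb E\Big[\frac{\tilde X_1-\tilde X_t}{1-t}\,\Big|\,\tilde X_t\Big],\qquad b^-=\mathbb E\Big[\frac{\tilde X_t-\tilde X_0}{t}\,\Big|\,\tilde X_t\Big],\qquad u=\frac{b^++b^-}2 .$$
Let $\tilde s$ be the score of the law of $\tilde X_t$. Differentiating the Gaussian mixture density gives $b^+-b^-=\Gamma\tilde s$. The Fokker–Planck equation with drift $b^+$ is therefore the continuity equation with velocity $u$.

Put $\Delta=\mathbb E[(\tilde X_1-\tilde X_0)(\tilde X_1-\tilde X_0)^\top]$. The entropy of $\tilde X$ relative to Brownian motion started from $\tilde X_0$ is
$$\mathrm{MI}(Y;Z)+\mathcal H(\operatorname{Law}\tilde X_1)+\tfrac12\log\det(2\pi\Gamma)+\tfrac12\operatorname{tr}(\Gamma^{-1}\Delta),$$
where $\mathcal H(\operatorname{Law}\tilde X_1)=\mathsf N(\nu)-\frac d2\log(2\pi e)-\log\det\Sigma_1$. By (F4) and Jensen's inequality, this is at least $\frac12\int\mathbb E|\Gamma^{-1/2}b^+|^2dt$. Add the corresponding bound for the reversed process and multiply by $4\varepsilon$:
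$$\int_0^1\mathbb E\Big[8u^\top\Theta^{-1}u+\frac{\varepsilon^2}2\tilde s^\top\Theta\tilde s\Big]dt\le8\operatorname{tr}(\Theta^{-1}\Delta)-4\mathcal D(\gamma)+4\ell_\varepsilon(\gamma)+4\varepsilon\log\det\frac{\Theta(I+C^2)}2 .\tag{10}$$

The matrix $\Sigma_t=(\mathbb E[\tilde X_t\tilde X_t^\top])^{1/2}$ is smooth and positive definite on $[0,1]$, and agrees with $\Sigma_0,\Sigma_1$ at the ends. Let $\rho_t$ be the law of $\Sigma_t^{-1/2}\tilde X_t$, with the velocity $v$ induced by $u$. This pair is admissible, joins $\mu$ to $\nu$, has second moments $\Sigma_t$, and has finite action by (10).

**Comparing the integrands.** In the notation of Lemma 4,
$$u=JZ_t+\Sigma w,\qquad J=\dot\Sigma+\Sigma\Omega,\qquad\tilde s=\Sigma^{-1}(\sigma-Z_t).$$
We have $J+J^\top=\dot\Sigma+\Sigma'$ and $J-J^\top=\Sigma\Omega+\Omega\Sigma$. Since $\langle\Sigma\Omega,\Omega\Sigma\rangle\ge0$, it follows that $|J-J^\top|\ge|\Sigma'-\dot\Sigma|$. Therefore $2|J|^2\ge|\Sigma'|^2+|\dot\Sigma|^2$. Because $w$ and $\sigma$ are orthogonal to linear functions of $Z_t$, the left side of (10) is at least
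$$\mathcal A(\rho,v)+\int_0^1\Big[6|\hat C^{1/2}J|^2+|\dot\Sigma|^2+\frac{\varepsilon^2}4\operatorname{tr}\big((2\Theta-I)\Sigma^{-2}\big)\Big]dt .\tag{11}$$

Since $\frac d{dt}(\Sigma O)=JO$, the first term of this integral contributes at least $6|\hat C^{1/2}(\Sigma_1O_1-\Sigma_0)|^2$. Put $a_i=(\Sigma_0)_{ii}$, $b_i=(\Sigma_1)_{ii}$ and $\eta_i=(2\Theta_{ii}-1)^{1/2}$. Use $(\Sigma^{-2})_{ii}\ge(\Sigma_{ii})^{-2}$, (F5) on the diagonal entries, and Jensen's inequality off the diagonal. The other two terms then contribute at least
$$|\Sigma_1-\Sigma_0|^2+\sum_i\big[c_{\varepsilon\eta_i}(a_i,b_i)-(a_i-b_i)^2\big].\tag{12}$$

**The quadratic terms.** Let $[A,B]=\operatorname{tr}(\Sigma_0A^\top\Sigma_1B)$, which is an inner product on matrices, and let
$$\beta(G)=\tfrac12\operatorname{tr}(\Sigma_0G\Sigma_0G)+\tfrac12\operatorname{tr}(\Sigma_1G\Sigma_1G).$$
We have $\mathcal D=|\Sigma_0|^2+|\Sigma_1|^2-2[C,C]$ and $\Delta=\Sigma_0^2+\Sigma_1^2-\Sigma_1C\Sigma_0-\Sigma_0C\Sigma_1$. Expanding gives
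$$2\operatorname{tr}\Delta-|\Sigma_1-\Sigma_0|^2=\mathcal D+2[G,G].$$
Lemma 9, applied to $\frac45G$, gives
$$\begin{aligned}6\operatorname{tr}(\hat C\Delta)-6|\hat C^{1/2}(\Sigma_1O_1-\Sigma_0)|^2&=12[\hat C,O_1]-12[\hat C,C]\\&\le3\mathcal D+6[\hat C-C,\hat C-C]-\tfrac{54}{13}\cdot\tfrac{16}{25}\,\beta(G).\end{aligned}$$
Now $\hat C-C=G/5$ and $[G,G]\le\beta(G)$. The sum of the last two displays is therefore at most
$$4\mathcal D-\Big(\frac{864}{325}-\frac{56}{25}\Big)\beta(G)=4\mathcal D-\frac{136}{325}\beta(G)\le4\mathcal D-\frac25\sum_i(1-c_i)^2a_ib_i .\tag{13}$$

**The scalar terms.** Combining (10)–(13) yields
$$\mathcal A-4\ell_\varepsilon(\gamma)\le\sum_i\Big[4\varepsilon\log\frac{5(1+c_i^2)}{2(2+3c_i)}-\Big(c_{\varepsilon\eta_i}(a_i,b_i)-(a_i-b_i)^2+\tfrac25(1-c_i)^2a_ib_i\Big)\Big].$$
For $k\ge0$, the expression $c_\eta(a,b)-(a-b)^2+kab$ depends only on $r=ab$. Its derivative in $r$ is $2+k-\sqrt{4r^2+\eta^2}/r$, so its infimum is $2\eta\operatorname{arsinh}(\sqrt k/2)$. Dropping the index, it remains to show that
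$$4\log\frac{5(1+c^2)}{2(2+3c)}\le2\eta\operatorname{arsinh}\frac{1-c}{\sqrt{10}},\qquad\text{where }\eta^2=\frac{10}{2+3c}-1 .$$
By $\log x\le x-1$, the left side is at most $2(1-c)(1-5c)/(2+3c)$. This is nonpositive for $c\ge\frac15$.

For $c<\frac15$ it is at most $1-c$, while $\eta^2\ge\frac{37}{13}>\frac{25}9$. Also $\operatorname{arsinh}x\ge x-x^3/6\ge\frac{59}{60}x$ for $0\le x\le10^{-1/2}$. So the right side is at least $\frac{59}{18\sqrt{10}}(1-c)\ge1-c$. ∎

### B.4. Proofs of Theorems 2 and 3

**The equality case.** For centered Gaussians, $L_\varepsilon=S_\varepsilon=\mathrm{SB}_\varepsilon$ by Proposition 13 of Shrivastava et al.

Conversely, suppose $\mathrm{SB}_\varepsilon=L_\varepsilon$, and take a minimizing sequence of curves. Theorem 5 gives $\int\mathbb E|\Sigma^{-1}\sigma|^2dt\to0$. By (2) and (3), $|\Sigma_t|\le|\Sigma_\mu|+\mathcal A^{1/2}$, so $\int\mathbb E|\sigma|^2dt\to0$ as well. The logarithmic Sobolev inequality $\mathsf N(\rho_t)\le\frac12\mathbb E|\sigma_t|^2$ (Gross, 1975) gives $\int\mathsf N(\rho_t)\,dt\to0$. Moreover,
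$$\int\big|\tfrac d{dt}\mathsf N(\rho_t)\big|\,dt\le\Big(\int\mathbb E|\Sigma w|^2dt\Big)^{1/2}\Big(\int\mathbb E|\Sigma^{-1}\sigma|^2dt\Big)^{1/2}\to0 .$$
Hence $\mathsf N(\mu)=\mathsf N(\nu)=0$. ∎

**Theorem 3(a).** Dilating both endpoints by $\lambda$ and replacing $\varepsilon$ by $\lambda^4\varepsilon$ multiplies $\mathrm{SB}_\varepsilon$, $L_\varepsilon$ and $S^\theta_\varepsilon$ by $\lambda^4$. In both parts we may therefore fix the endpoints and let $\varepsilon\to0$. For $0<\delta<1$, take
$$\mu_\delta=\mathcal N\big(\sqrt{1-\delta}\,e_1,\ \operatorname{diag}(\delta,1,\dots,1)\big).$$
Its second-moment matrix is $I$, and its classical Fisher information is $\mathcal J=\delta^{-1}+d-1$. Lemma 8 gives
$$L_\varepsilon(\mu_\delta,\mu_\delta)\le\varepsilon^2\big(\mathcal J/8+d+o(1)\big).$$

The constant curve has action $\varepsilon^2(\mathcal J/2-d/4)$. Consider any curve from $\mu_\delta$ whose action is no larger. By (2) and (3),
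$$\sup_t|\Sigma_t-I|=O(\varepsilon),\qquad\sup_t\|O_t^\top Z_t-Z_0\|_{L^2}=O(\varepsilon).$$
Classical Fisher information is orthogonally invariant and weakly lower semicontinuous. So $\mathcal I_{\rm IGW}(\rho_t)\ge\mathcal J/2-d/4-o(1)$, uniformly in $t$ and in the curve. It follows that
$$\mathrm{SB}_\varepsilon(\mu_\delta,\mu_\delta)=\varepsilon^2\big(\mathcal J/2-d/4+o(1)\big).\tag{14}$$
By Theorem 2, $L_\varepsilon>0$, and thus $\liminf_{\varepsilon\to0}\mathrm{SB}_\varepsilon/L_\varepsilon\ge(4\mathcal J-2d)/(\mathcal J+8d)$. This tends to 4 as $\delta\to0$. ∎

**Theorem 3(b).** For the same endpoints, both $L_\varepsilon$ and $\mathrm{SB}_\varepsilon$ are $O(\varepsilon^2)$. Hence $S_\varepsilon^\theta=2(\theta-1)\varepsilon\,\mathsf N(\mu_\delta)+O(\varepsilon^2)$, and $\mathsf N(\mu_\delta)>0$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 7 (Commutator estimate).** *Let $P,T$ be symmetric and $C^\top C\preceq I$. Put $M=CPC^\top$ and $W=I-C^\top C$, and define $F,U$ by (5). If $0\preceq N\preceq W$ and $FN-U=BN^{1/2}$, then*
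$$\mathcal Q:=|P|^2-|M|^2-\operatorname{tr}(TM)-2\langle F,U\rangle\ge-\tfrac23|B|^2 .$$

**Proof.** By the singular value decomposition, assume $C=\operatorname{diag}(c_i)$ with $0\le c_i\le1$. Put $H=C^2(I+C^2)^{-1}$, $K=2C(I+C^2)^{-1}$ and $\Xi=HP-PH$. We first claim that
$$\mathcal Q\ge\operatorname{tr}(KUKU)+4|W^{1/2}\Xi W^{1/2}|^2 .\tag{15}$$
The claim does not involve $N$ or $B$, and both sides are continuous in $C$. So we may assume $0<c_i<1$. Set
$$x_i=c_i^{-2}-1,\qquad k_i=x_i+2=1/H_{ii},$$
$$u_{ij}=U_{ij}/c_j=x_jM_{ij}-T_{ij}/k_j,\qquad\xi_{ij}=(x_j-x_i)M_{ij}.$$
Using $P_{ij}^2=(1+x_i)(1+x_j)M_{ij}^2$ and $c_jF_{ij}=M_{ij}+T_{ij}/(2k_j)$, we find
$$\mathcal Q=\sum_{i,j}\big(u_{ij}^2-\tfrac12\xi_{ij}^2\big),\qquad\operatorname{tr}(KUKU)=\sum_{i,j}\frac{4u_{ij}u_{ji}}{k_ik_j},\qquad|W^{1/2}\Xi W^{1/2}|^2=\sum_{i,j}\frac{x_ix_j}{k_i^2k_j^2}\xi_{ij}^2 .$$
Fix $i,j$, and write $p=x_ix_j$, $\kappa=k_i^2k_j^2$, $\alpha=k_i^2+k_j^2-8$ and $s=x_i+x_j+2$. It suffices to prove
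$$u_{ij}^2+u_{ji}^2-\frac{8u_{ij}u_{ji}}{k_ik_j}\ge\Big(1+\frac{8p}\kappa\Big)\xi_{ij}^2 .\tag{16}$$
Symmetry of $M$ and $T$ gives $k_ju_{ij}-k_iu_{ji}=s\,\xi_{ij}$. The left side of (16) is a positive definite form in $(u_{ij},u_{ji})$, since $k_ik_j>4$. By Cauchy–Schwarz for this form, it is at least
$$\frac{\kappa-16}{\kappa\alpha}\,s^2\xi_{ij}^2 .$$
Since $s^2=\alpha+4+2p$,
$$s^2(\kappa-16)-\alpha(\kappa+8p)=(4+2p)(k_i^2-4)(k_j^2-4)\ge0 .$$
This proves (16), and hence (15).

Next, $U=(FN^{1/2}-B)N^{1/2}$. With $X=N^{1/2}K(FN^{1/2}-B)$, we get
$$\operatorname{tr}(KUKU)=\operatorname{tr}(X^2)\ge-\big|\tfrac12(X-X^\top)\big|^2 .$$
The skew part of $KF=2HP+\frac14KTK$ is $\Xi$. Also $KWK\preceq\frac12I$, because $(1+c^2)^2-8c^2(1-c^2)=(1-3c^2)^2$. Using $N\preceq W$, we obtain
$$\big|\tfrac12(X-X^\top)\big|^2\le\Big(|W^{1/2}\Xi W^{1/2}|+\tfrac1{\sqrt2}|B|\Big)^2\le4|W^{1/2}\Xi W^{1/2}|^2+\tfrac23|B|^2 .$$
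Together with (15), this proves the lemma. ∎

**Lemma 8 (Self-coupling).** *Let $\mu\in\mathcal P$ and $\Sigma=\Sigma_\mu$. Suppose $\tilde\mu=(\Sigma^{1/2})_\#\mu$ has finite classical Fisher information $\mathcal J$. For each $\varepsilon>0$ there is $\gamma\in\Pi(\mu,\mu)$ whose normalized coordinates $(Y,Z)$ satisfy*
$$\ell_\varepsilon(\gamma)\le\frac{\varepsilon^2\mathcal J}8+\varepsilon\,\mathbb E|Y-Z|^2,\qquad\tfrac12\mathcal D(\gamma)\le\mathbb E|\Sigma(Y-Z)|^2\le d\varepsilon+\frac{\varepsilon^2\mathcal J}8 .$$

**Proof.** Let $\mathsf P_s$ be convolution with $\mathcal N(0,sI)$, and put $\tau=\varepsilon/2$. Let $R$ be the joint law of $x\sim\tilde\mu$ and an independent $\mathcal N(0,\tau I)$ perturbation of $x$.

The functional $\Lambda(\nu)=\min_{\gamma'\in\Pi(\tilde\mu,\nu)}\mathrm{KL}(\gamma'\|R)$ is convex and weakly lower semicontinuous. By the Gibbs variational principle, its conjugate on bounded continuous functions is $\psi\mapsto\int\log\mathsf P_\tau e^\psi\,d\tilde\mu$. For $\psi_s=\log\mathsf P_se^\psi$ and $s>0$, integration by parts gives
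$$-\frac d{ds}\int\psi_s\,d\tilde\mu=\frac12\int\big(\langle\nabla\psi_s,\nabla\log\tilde\mu\rangle-|\nabla\psi_s|^2\big)d\tilde\mu\le\frac{\mathcal J}8 .$$
By Fenchel–Moreau duality, $\Lambda(\tilde\mu)=\sup_\psi\int(\psi-\psi_\tau)\,d\tilde\mu\le\tau\mathcal J/8$. Write a minimizer as the law of $(\Sigma Y,\Sigma Z)$. After multiplication by $2\varepsilon$, the bound reads
$$2\mathbb E|\Sigma(Y-Z)|^2+2\varepsilon\,\mathrm{MI}(Y;Z)+2\varepsilon\mathsf N(\mu)+\varepsilon\log\frac{(\varepsilon/2)^d}{(\det\Sigma)^2}-d\varepsilon\le\frac{\varepsilon^2\mathcal J}8 .$$
We also have
$$2\mathbb E|\Sigma(Y-Z)|^2-\mathcal D(\gamma)=2|\Sigma^{1/2}(I-C)\Sigma^{1/2}|^2\ge0,$$
$$d\log2-\log\det(I+C^\top C)\le d-|C|^2\le\mathbb E|Y-Z|^2 .$$
These give the bounds on $\ell_\varepsilon$ and $\mathcal D$. Finally, the Gibbs principle with the test function $|x-x'|^2/(4\tau)$ gives $\mathbb E|\Sigma(Y-Z)|^2\le4\tau\big(\tau\mathcal J/8+\frac d2\log2\big)$. ∎

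**Lemma 9 (Trace inequality with remainder).** *Let $\Sigma_0,\Sigma_1\succ0$, with $[\cdot,\cdot]$ and $\beta$ as in Appendix B.3. If $0\preceq G\preceq\frac45I$, $\hat C=I-G$ and $O$ is orthogonal, then*
$$4[\hat C,O]\le|\Sigma_0|^2+|\Sigma_1|^2+2[\hat C,\hat C]-\tfrac{18}{13}\beta(G).$$

**Proof.** By polar decomposition, choose square matrices $a,b$ with $aa^\top=\Sigma_0$, $bb^\top=\Sigma_1$ and $R:=b^\top\hat Ca$ symmetric positive semidefinite. Then $[\hat C,\hat C]=|R|^2$, and
$$2[\hat C,O]=2\langle bR^{1/2},OaR^{1/2}\rangle\le\langle R,a^\top a+b^\top b\rangle .$$
Consequently,
$$|\Sigma_0|^2+|\Sigma_1|^2+2[\hat C,\hat C]-4[\hat C,O]\ge|a^\top a-R|^2+|b^\top b-R|^2\ge\tfrac12|a^\top a+b^\top b-2R|^2 .\tag{17}$$
Write $a=m-h$ and $b=m+h$, and put $A=m^\top Gm$ and $B=h^\top Gh$. Since $2I-G\succeq\frac32G$,
$$\tfrac12(a^\top a+b^\top b-2R)=A+h^\top(2I-G)h\succeq A+\tfrac32B\succeq0 .$$
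The Frobenius norm is monotone on positive semidefinite matrices. So the right side of (17) is at least
$$2|A|^2+\tfrac92|B|^2+6\langle A,B\rangle\ge\tfrac{18}{13}\big[(|A|+|B|)^2+4\langle A,B\rangle\big].$$

It remains to bound $\beta(G)$ by the bracket. Put $\hat m=G^{1/2}m$, $\hat h=G^{1/2}h$ and $X=\hat h^\top\hat m$. Then
$$\beta(G)=\tfrac12|a^\top Ga|^2+\tfrac12|b^\top Gb|^2=|A+B|^2+2|X|^2+2\operatorname{tr}(X^2).$$
Here $|X|^2=\langle\hat h\hat h^\top,\hat m\hat m^\top\rangle\le|A||B|$ and $\operatorname{tr}(X^2)\le|\hat m\hat h^\top|^2=\langle A,B\rangle$, which gives the required bound. ∎

## Appendix D. Comparison with Earlier Static Quantities

### D.1. The spectral lower bound

Let $\lambda_{\mu,i}$ and $\lambda_{\nu,i}$ be the increasingly ordered eigenvalues of $\Sigma_\mu$ and $\Sigma_\nu$. Theorems 7 and 9 of Shrivastava et al. give $\mathrm{SB}_\varepsilon\ge\sum_ic_\varepsilon(\lambda_{\mu,i},\lambda_{\nu,i})$. Our bound satisfies
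$$L_\varepsilon(\mu,\nu)\ge\sum_ic_\varepsilon(\lambda_{\mu,i},\lambda_{\nu,i})+\varepsilon\,|\mathsf N(\mu)-\mathsf N(\nu)| .$$
To see this, let $\gamma$ be optimal, and let $\gamma_G$ be the centered Gaussian with the same second moments. Then
$$\ell_\varepsilon(\gamma)=\ell_\varepsilon(\gamma_G)+2\varepsilon\,\mathrm{KL}(\gamma\|\gamma_G)-\varepsilon\big(\mathsf N(\mu)+\mathsf N(\nu)\big).$$
The first term is at least the spectral sum, by their Proposition 13. Data processing gives $\mathrm{KL}(\gamma\|\gamma_G)\ge\max\{\mathsf N(\mu),\mathsf N(\nu)\}$.

For $\mu=\nu=\mu_\delta$, the spectral sum is at most $d\varepsilon^2/4$. By (14), no constant multiple of it bounds $\mathrm{SB}_\varepsilon$ from above.

### D.2. Static entropic IGW

Let $E_\varepsilon$ be the value $\min_\gamma\{\mathcal D(\gamma)+2\varepsilon\,\mathrm{KL}(\gamma\|\mu\otimes\nu)\}$ studied by Le et al. (2022), plus the endpoint terms on the second line of (1). Since $0\le\log\det(I+C^\top C)\le d\log2$, Theorem 2 gives, for all $\mu,\nu\in\mathcal P$,
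$$E_\varepsilon-d\varepsilon\log2\le\mathrm{SB}_\varepsilon\le4E_\varepsilon .$$
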